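# Sharp higher-order regularity of implicit functions for degenerate generalized equations under a Hölder separation condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the finite-dimensional generalized equation $0\in F(p,x)+N(x)$, where $N$ is semialgebraic and $F$ belongs to the Hölder class $\mathcal C^r$. Approximate solutions are assumed to satisfy a uniform separation condition of order $m$, with $m$ and $r$ rational and $1\le m<r$. We prove that, locally and outside a set of parameters of measure $O(\delta)$, every continuous solution branch has Peano derivatives of all orders $1\le j<r/m$, of size $O(\delta^{1/m-j})$. The number of parameters is arbitrary. For $m>1$, neither the threshold $r/m$ nor the exponents can be improved. We deduce Besov regularity of the branches and Hölder stability of their derivatives in $L^q$. For equations of corank at most one and integer $m$, the separation condition follows from a condition on Studniarski's derivative at one point.

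**Keywords:** Studniarski's derivatives, implicit multifunctions, higher-order sensitivity analysis, regularity scale, semialgebraic sets, roots of polynomials

## 1. Introduction

For a set-valued map $G$ between Euclidean spaces and $y_0\in G(x_0)$, the derivative of order $m$ that goes back to Studniarski (1986) is
$$D^mG(x_0,y_0)(u)=\operatorname*{Limsup}_{(t,u')\to(0^+,u)}\frac{G(x_0+tu')-y_0}{t^m}.$$
It detects a nondegeneracy that first-order derivatives miss. For single-valued $G$, one has $0\notin D^mG(x_0,y_0)(u)$ for all $u\ne0$ exactly when $|G(x)-y_0|\ge c|x-x_0|^m$ near $x_0$ for some $c>0$; see Kruger et al. (2022) for the set-valued case. Anh and Khanh (2014) built a calculus for this derivative and used it to estimate derivatives of implicit multifunctions at a reference point.

The classical implicit function theorem gives more than a derivative at one point: the solution is as smooth as the data at all nearby parameters. We ask how much of this survives for the solution map $S$ of a generalized equation in the sense of Robinson (1980),
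$$0\in F(p,x)+N(x),\qquad p\in\mathbb R^l,\ x\in\mathbb R^n,\tag{1.1}$$
when only a nondegeneracy of order $m$ is available. The model is $x^m=p$. Outside an interval of length $2\delta$, the $j$th derivative of its solution is $O(\delta^{1/m-j})$. For general smooth data, however, the degenerate parameters may fill a Cantor set of positive measure, and branches may meet infinitely often.

Our main result, Theorem 3.1, shows that the model nevertheless gives the correct estimate. Suppose that $N$ is semialgebraic, $F$ is of class $\mathcal C^r$, and (1.1) is separated of order $m$ (Definition 1.1), where $1\le m<r$ are rational. Then, on a compact set of parameters, every continuous branch $s$ of $S$ has Peano derivatives with
$$|s^{(j)}(p)|\le C\delta^{1/m-j},\qquad 1\le j<r/m,$$
outside a set of measure at most $C\delta$. Two consequences are as follows.

- The branch lies locally in $W^{t,q}$ whenever $1\le q<\infty$ and $0<t<\min\{r/m,\,1/m+1/q\}$.
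- Uniformly close branches have close derivatives in $L^q$, for an explicit range of $q$ and at an explicit Hölder rate.

Hölder stability of (1.1) and related inclusions has been studied, for instance, by Frankowska and Quincampoix (2012), Gfrerer and Klatte (2016), Wang and Hu (2026) and Roubal (2026). Their estimates bound increments of solutions. The closest results on derivatives concern a single polynomial equation. Ghisi and Gobbino (2013) proved that a continuous $m$th root of a $C^{m-1,1}$ function has its first derivative in weak $L^{m/(m-1)}$. Parusiński and Rainer (2018) proved that continuous roots of monic polynomials of degree $m$ with $C^{m-1,1}$ coefficients lie in $W^{1,q}$ for $q<m/(m-1)$. They later showed that the roots depend continuously on $C^m$ coefficients in this space (Parusiński and Rainer, 2024, 2026).

We treat systems and inclusions, derivatives of higher order, and rates of stability. We need $r>m$, so the borderline smoothness in those papers is not covered. For general systems this restriction is necessary (Example 3.2). We do not assert the existence of continuous branches, nor of a derivative of order exactly $r/m$.

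Several ideas in the proof come from elsewhere. Passing from smooth maps to semialgebraic sets through Taylor polynomials is the method of Yomdin (1983). Regularity scales and the counting of exceptional scales come from geometric analysis; see Cheeger and Naber (2013) and Naber and Valtorta (2017). The key step here is Proposition 3.2. It shows that the error of a semialgebraic model of $s$ has a small Hölder seminorm, in a cone of directions and at all but boundedly many scales.

Throughout, $B(p,h)$ is a closed ball and $\operatorname{meas}$ is Lebesgue measure. The *scale* of $\rho>0$ is $\operatorname{sc}(\rho)=\lfloor\log_2\rho\rfloor$. If $\nu$ is the integer with $\nu<r\le\nu+1$, then $\mathcal C^r$ means $C^{\nu,r-\nu}_{\rm loc}$, and Taylor polynomials of $\mathcal C^r$ maps have degree at most $\nu$. Thus $\mathcal C^r=C^{r-1,1}_{\rm loc}$ for integer $r$. For a continuous map $u$, put
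$$E_k(u;p,h)=\min_{\deg\Pi\le k}\ \max_{B(p,h)}|u-\Pi|,$$
where $\Pi$ runs over polynomial maps. If $u(p')-\Pi(p')=o(|p'-p|^j)$ for some polynomial $\Pi$, the *Peano derivative* of order $j$ is $u^{(j)}(p)=\nabla^j\Pi(p)$.

DEFINITION 1.1 Let $\operatorname{res}(p,x)=\operatorname{dist}(0,F(p,x)+N(x))$, with $\operatorname{dist}(0,\emptyset)=+\infty$. Let $U\subset\mathbb R^l$ and $V\subset\mathbb R^n$.

(i) Equation (1.1) is *$(m,d)$-separated* on $U\times V$ with constant $\kappa$ if, for all $p\in U$ and $x_0,\dots,x_d\in V$,
$$\min_{i\ne j}|x_i-x_j|^m\le\kappa\max_i\operatorname{res}(p,x_i).\tag{1.2}$$

(ii) A *branch* is a continuous map $s:U\to V$ with $s(p)\in S(p)$ for all $p\in U$.

For $d=1$, condition (1.2) is a uniform version of the growth condition above. Larger values of $d$ allow solutions to merge, appear and disappear.

EXAMPLE 1.1 (i) Suppose $S(p)$ has at most $d$ points and $\operatorname{dist}(x,S(p))^m\le\kappa\operatorname{res}(p,x)$. Then (1.2) holds with constant $2^m\kappa$, by the pigeonhole principle.

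(ii) In particular, a monic polynomial equation of degree $m$ in $x\in\mathbb C$ is $(m,m)$-separated.

(iii) Suppose $N$ is monotone and $\langle F(p,x)-F(p,x'),x-x'\rangle\ge c|x-x'|^{m+1}$ with $c>0$. Then (1.1) is $(m,1)$-separated with $\kappa=2/c$. This covers uniformly monotone variational inequalities over semialgebraic convex sets.

(iv) Let $\varphi$ be semialgebraic and $1/m$-Hölder. The relation $x=\varphi(c(p))$ has the form (1.1) with $F(p,x)=(c(p),x)$ and $N\equiv-\operatorname{gr}\varphi$. It is $(m,1)$-separated when $V$ is bounded.

## 2. Semialgebraic maps and polynomial approximation

A semialgebraic set has *complexity* at most $\Lambda$ if it is a Boolean combination of sign conditions on at most $\Lambda$ polynomials of degree at most $\Lambda$. The coefficients are unrestricted. The complexity of a map is that of its graph. We use the following facts (Bochnak et al., 1998; van den Dries, 1998).

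(S1) First-order formulas built from semialgebraic sets define semialgebraic sets. Such sets have finitely many connected components, which are semialgebraic and path connected.

(S2) A semialgebraic set-valued map with nonempty values has a semialgebraic selection.

(S3) (Hardt, 1980) Let $Z\subset\mathbb R^l\times\mathbb R^n$ be semialgebraic. Its projection to $\mathbb R^l$ has a finite partition into connected semialgebraic sets $A_i$, with semialgebraic homeomorphisms $A_i\times Y_i\to Z\cap(A_i\times\mathbb R^n)$ that preserve the first coordinate.

(S4) For each $j$, a semialgebraic map on a ball is $C^j$ outside a closed semialgebraic set with empty interior. The boundary of a semialgebraic set has empty interior. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

In each statement, the number and complexity of the resulting objects are bounded in terms of the dimensions, the complexity of the input, and the formula or the order $j$. This standard uniformity follows by treating coefficients as additional variables.

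The first lemma is an elementary form of the regular projection theorem of Mostowski (1985).

LEMMA 2.1 *Given $l$ and $\Lambda$, there are $\theta\in(0,1/4]$, $J\in\mathbb N$ and a finite set $\mathcal V$ of unit vectors with the following property. For every $p_0\in\mathbb R^l$ and every nonzero polynomial $g$ of degree at most $\Lambda$, there are $v\in\mathcal V$ and a set $\mathcal J$ of at most $J$ integers such that $g$ has no zero in $B(p_0\pm\rho v,\theta\rho)$ whenever $\operatorname{sc}(\rho)\notin\mathcal J$.*

*Proof.* Take $p_0=0$. Write $g=\sum_{j=0}^\Lambda a_jg_j$, where $a_j\ge0$ and $g_j$ is homogeneous of degree $j$ and of norm one. The tuples $(g_0,\dots,g_\Lambda)$ form a compact set, and for each tuple there is a unit vector at which no $g_j$ vanishes. Hence there are $\theta\in(0,1/4]$, $c>0$ and a finite set $\mathcal V$ such that, for each tuple, some $v\in\mathcal V$ satisfies
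$$c\le|g_j|\le1/c\quad\text{on }B(\pm v,\theta),\qquad j=0,\dots,\Lambda.$$

Suppose $g(\rho w)=0$ with $w\in B(\pm v,\theta)$. Let $a_i\rho^i$ be the largest of the numbers $a_j\rho^j$. Then $a_j\rho^j\le a_i\rho^i\le\Lambda c^{-2}a_j\rho^j$ for some $j\ne i$. For each pair $(i,j)$, this leaves boundedly many values of $\operatorname{sc}(\rho)$. ■

The next lemma is a variant of a derivative estimate in Kurdyka and Pawłucki (1997).

LEMMA 2.2 *Let $u$ be a semialgebraic map on a ball $B_0\subset\mathbb R^l$ of radius $h_0$, and let $k\ge0$ be an integer. The following hold with $C$ depending only on $k$, the dimensions and the complexity of $u$.*

(i) *There is a nonzero polynomial $g$ of degree at most $C$ such that, on each ball $B(p,h)\subset B_0$ free of zeros of $g$, the map $u$ is continuous and*
$$E_k(u;p,th)\le Ct^{k+1}E_k(u;p,h),\qquad0<t\le1/2.$$

(ii) *If $|u|\le1$, then $B_0$ contains a ball of radius $h_0/C$ on which $u$ is Lipschitz with constant $C/h_0$.*

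*Proof.* Fix finitely many unit vectors $e$ such that the operators $\partial_e^{k+1}$ span all partial derivatives of order $k+1$. By (S4), we can choose $g$ so that, on every ball in $B_0$ free of its zeros, $u$ is $C^{k+2}$ and each $\partial_e^{k+2}u_i$ has constant sign, possibly zero.

Let $B(p,h)$ be such a ball and let $p'\in B(p,h/2)$. Put $\phi(t)=u_i(p'+te)$ for $|t|\le h/2$. Since $\phi^{(k+1)}$ is monotone, $|\phi^{(k+1)}|\ge|\phi^{(k+1)}(0)|$ on one half of this interval. On that half, take the finite difference of order $k+1$ with step $h/(2k+2)$. It annihilates polynomials of degree at most $k$, so
$$\Big(\frac h{2k+2}\Big)^{k+1}|\phi^{(k+1)}(0)|\le2^{k+1}E_k(u;p,h).$$
Therefore
$$|\nabla^{k+1}u|\le Ch^{-k-1}E_k(u;p,h)\quad\text{on }B(p,h/2).\tag{2.1}$$
Taylor's formula gives (i).

For (ii), take the polynomial $g$ for $k=0$ and apply Lemma 2.1 at the centre of $B_0$. One of the radii $2^{-i}h_0$, $1\le i\le J+1$, has its scale outside $\mathcal J$. This gives a zero-free ball in $B_0$ of radius at least $h_0/C$, and (2.1) applies to it. ■

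LEMMA 2.3 *Let $X\subset\mathbb R^l$ be finite and $w:X\to(0,\infty)$. Suppose that, for each $x\in X$, the set*
$$\{\operatorname{sc}(|y-x|):y\in X,\ 0<|y-x|<w(y)\}$$
*has at most $J$ elements. Then no point lies in more than $C(l,J)$ of the balls $B(y,w(y)/10)$, $y\in X$.*

*Proof.* Choose $b=b(l)$ so that every set of diameter one is a union of $b$ sets of diameter at most $1/4$. We first claim that a finite set has at most $b^J$ points if, from each of its points, the distances to the others have at most $J$ scales.

This is clear for $J=0$. If the set has diameter $\Delta>0$, each of its points has another at distance at least $\Delta/2$. The scale of that distance exceeds the scale of every distance at most $\Delta/4$. So each of the $b$ pieces of diameter at most $\Delta/4$ satisfies the hypothesis with $J-1$. The claim follows by induction.

Now fix $a\in\mathbb R^l$ and suppose that $Y=\{y\in X:|y-a|\le w(y)/10\}$ is nonempty. Let $x\in Y$ be nearest to $a$. Then $|y-x|\le w(y)/5$ for $y\in Y$. Hence $\operatorname{sc}(|y-x|)$ divides $Y\setminus\{x\}$ into at most $J$ classes. For $y,y'$ in the same class, $|y-y'|<3|y-x|<w(y)$. The claim applies to each class, and $\#Y\le1+Jb^J$. ■

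The last lemma is a telescoping argument in the manner of Campanato (1964).

LEMMA 2.4 *Let $1<\tau<k+1$, $a>0$ and $0\le h_0<\delta$. Let $u$ be continuous on $B(p,\delta)$, with $|u-u(p)|\le a$ there and*
$$E_k(u;p,h)\le a(h/\delta)^\tau\qquad(h_0<h\le\delta).$$
*The following hold with $C$ depending only on $k$, $\tau$ and the dimensions.*

(i) *For $h_0<h\le\delta$, one has $|u-u(p)|\le Cah/\delta$ on $B(p,h)$.*

(ii) *If $h_0=0$, then $u^{(j)}(p)$ exists and $|u^{(j)}(p)|\le Ca\delta^{-j}$ for $1\le j<\tau$. If also $\tau$ is not an integer, the remainder of the expansion of degree $\lfloor\tau\rfloor$ is at most $Ca(|p'-p|/\delta)^\tau$ for $p'\in B(p,\delta)$.*

*Proof.* Normalize to $p=0$, $u(0)=0$ and $a=\delta=1$. For $2^{-i}>h_0$, let $\Pi_i$ be a best approximation on $B(0,2^{-i})$, and let $\Pi_i^j$ be its homogeneous part of degree $j$. Equivalence of norms on polynomials gives
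$$\|\Pi_0^j\|\le C,\qquad\|\Pi_i^j-\Pi_{i-1}^j\|\le C2^{-i(\tau-j)}.$$
So $\|\Pi_i^j\|$ is at most $C$ for $j<\tau$, at most $C(1+i)$ for $j=\tau$, and at most $C2^{i(j-\tau)}$ for $j>\tau$. Since $\tau>1$, on $B(0,2^{-i})$ we get
$$|u|\le2\cdot2^{-i\tau}+\sum_{j\ge1}\|\Pi_i^j\|2^{-ij}\le C2^{-i}.$$
This proves (i).

If $h_0=0$ and $j<\tau$, then $\Pi_i^j$ converges to some $\Pi^j$, with error at most $C2^{-i(\tau-j)}$. Hence $|u-\sum_{j<\tau}\Pi^j|\le C2^{-i\tau}$ on $B(0,2^{-i})$, with an extra factor $1+i$ if $\tau$ is an integer. This proves (ii). ■

## 3. The regularity scale of a branch

We make the following assumptions.

(A1) The numbers $m$ and $r$ are rational, $1\le m<r$, and $N:\mathbb R^n\to2^{\mathbb R^{n'}}$ is semialgebraic.

(A2) The map $F:\mathbb R^l\times\mathbb R^n\to\mathbb R^{n'}$ is of class $\mathcal C^r$. With $T_z$ its Taylor polynomial at $z$, there is $L>0$ such that, for all $z,z'$,
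$$|F(z')-F(z)|\le L|z'-z|,\qquad|F(z')-T_z(z')|\le L|z'-z|^r.$$

(A3) The set $U$ is an open ball, $V$ is a closed ball, and (1.1) is $(m,d)$-separated on $U\times V$ with constant $\kappa>0$.

Any map of class $\mathcal C^r$ near $\operatorname{cl}U\times V$ satisfies (A2) after multiplication by a cutoff function. We set $N(x)=\emptyset$ for $x\notin V$, so that (1.2) holds for all $x_i\in\mathbb R^n$.

Fix a branch $s$ and put
$$\alpha=1/m,\qquad\sigma=r/m,\qquad k=\lfloor\sigma\rfloor,\qquad\hat s(p)=(p,s(p)).$$
For $B(p,h)\subset U$, put
$$E(p,h)=E_k(s;p,h),\qquad\omega(p,h)=\max_{p'\in B(p,h)}|\hat s(p')-\hat s(p)|.$$

Constants depend only on the dimensions, $m,r,d,\kappa,L,U$, the complexity of $N$, and the compact set $P\subset U$ under consideration. In particular, they do not depend on $s$. We call a set or map *tame* if it is semialgebraic, with complexity bounded in terms of the dimensions, $m$, $r$ and the complexity of $N$ alone.

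LEMMA 3.1 *Let $p\in U$, $\eta>0$, and let $Y\subset\mathbb R^n$ be connected. Suppose each point of $Y$ is within distance $\eta$ of a point $\xi$ with $\kappa\operatorname{res}(p,\xi)\le\eta^m$. Then $\operatorname{diam}Y\le3d\eta$. Consequently, with $H=3d(\kappa L)^\alpha$,*
$$|s(p)-s(p')|\le H|p-p'|^\alpha\qquad(p,p'\in U).\tag{3.1}$$

*Proof.* Suppose $y,y'\in Y$ and $\Delta=|y-y'|>3d\eta$. By connectedness, there are $y_0,\dots,y_d\in Y$ with $|y_i-y|=i\Delta/d$. The corresponding points $\xi_i$ are more than $\eta$ apart, which contradicts (1.2).

For (3.1), take $Y=s([p,p'])$. On this set, $\operatorname{res}(p,\cdot)\le L|p-p'|$. ■

DEFINITION 3.1 The *regularity scale* $\lambda(p)$ of $s$ at $p\in U$ is the largest $\delta$ such that $0\le\delta\le\min\{1,\frac12\operatorname{dist}(p,\partial U)\}$ and
$$E(p,h)\le H\delta^\alpha(h/\delta)^\sigma\tag{3.2}$$
for all $0<h\le\delta$.

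By (3.1), inequality (3.2) is automatic for $h\ge\delta>0$. It also remains true when $\delta$ decreases. Hence the largest $\delta$ exists, and
$$E(p,h)\le Hh^\sigma\max\{\lambda(p),h\}^{\alpha-\sigma}\quad\text{whenever }B(p,h)\subset U.\tag{3.3}$$
Since $E(\cdot,h)$ is continuous, $\lambda$ is upper semicontinuous.

THEOREM 3.1 *Assume* (A1)–(A3)*, and let $P\subset U$ be compact. There is a constant $C$ such that every branch $s$ has the following properties.*

(i) *For all $\delta>0$,*
$$\operatorname{meas}\{p\in P:\lambda(p)<\delta\}\le C\delta.$$

(ii) *If $\lambda(p)>0$, then $s$ has Peano derivatives at $p$ of all orders $1\le j<r/m$, and*
$$|s^{(j)}(p)|\le C\lambda(p)^{1/m-j}.$$
*If $r/m$ is not an integer, then for $|u|\le\lambda(p)$ one also has*
$$\Big|s(p+u)-s(p)-\sum_{j=1}^k\frac1{j!}s^{(j)}(p)u^j\Big|\le C\lambda(p)^{1/m}\Big(\frac{|u|}{\lambda(p)}\Big)^{r/m}.$$

The proof rests on two propositions. The first constructs a tame model of $s$ around any point.

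PROPOSITION 3.1 *There are constants $\rho_0,C_0>0$ with the following property. For each $p_0\in P$, we have $B(p_0,10\rho_0)\subset U$, and there is a tame map $f:B(p_0,3\rho_0)\to\mathbb R^n$ such that, with $z_0=\hat s(p_0)$,*
$$|s(p)-f(p)|\le C_0|\hat s(p)-z_0|^\sigma\le\tfrac12|\hat s(p)-z_0|.\tag{3.4}$$

*Proof.* Put $C_0=3d\,2^\sigma(2\kappa L)^\alpha$. By (3.1) and $\sigma>1$, the inclusion and the second inequality hold for small $\rho_0$. Consider the tame set
$$Z=\{z=(p,x):p\in B(p_0,3\rho_0),\ \operatorname{dist}(0,T_{z_0}(z)+N(x))\le L|z-z_0|^r\}.$$
By (A2), it contains the graph of $s$ over this ball, and $\operatorname{res}(z)\le2L|z-z_0|^r$ on $Z$.

Fix $p\ne p_0$ and put $R=|\hat s(p)-z_0|$. Let $Y(p)$ be the component of the fibre of $Z$ over $p$ that contains $s(p)$. By Lemma 3.1, every connected subset of $Y(p)\cap B(s(p),R)$ has diameter at most $C_0R^\sigma\le R/2$. So no path in $Y(p)$ starting at $s(p)$ reaches the boundary of that ball. Since $Y(p)$ is path connected, $\operatorname{diam}Y(p)\le C_0R^\sigma$.

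Apply (S3) to $Z$. As $s$ is continuous and $A_i$ is connected, the $Y_i$-coordinate of $\hat s(p)$ stays in one component of $Y_i$ for $p\in A_i$. Choose $y_i$ in that component, and let $(p,f(p))$ be the image of $(p,y_i)$. Then $f$ is tame and $f(p)\in Y(p)$. Finally, redefine $f(p_0)=s(p_0)$. ■

PROPOSITION 3.2 *There are constants $\theta_0,C_1>0$, $J\in\mathbb N$ and a finite set $\mathcal V$ of unit vectors with the following property. To each $p_0\in P$ one can assign $v(p_0)\in\mathcal V$ and a set $\mathcal J(p_0)$ of at most $J$ integers so that*
$$E(p,th)\le C_1t^{k+1}E(p,h)+C_1\,\omega(p,4\rho)^\sigma(h/\rho)^\alpha,\qquad0<t\le\tfrac12,\tag{3.5}$$
*whenever $\rho=|p-p_0|\in(0,\rho_0]$ and*
$$\operatorname{sc}(\rho)\notin\mathcal J(p_0),\qquad\operatorname{dist}(p,p_0+\mathbb Rv(p_0))\le\theta_0\rho,\qquad0<h\le\theta_0\rho.$$

*Proof.* Let $f$ and $z_0=(p_0,x_0)$ be as in Proposition 3.1, and write $T=T_{z_0}$. For $0<\rho\le3\rho_0$, put
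$$R(\rho)=2\sup\{|(p,f(p))-z_0|:|p-p_0|\le\rho\}.$$
This function is tame and nondecreasing. By (3.4),
$$\rho\le\omega(p_0,\rho)\le R(\rho)\le3\omega(p_0,\rho).\tag{3.6}$$

*Step 1: good points.* Let $\rho_p=|p-p_0|\in(0,3\rho_0/2]$. Consider pairs $(x,Q)$, where $x\in\mathbb R^n$ and $Q$ is a polynomial map of degree less than $r$. Call such a pair *admissible at $p$* if
$$0\in Q(p,x)+N(x),\qquad|(p,x)-z_0|\le R(\rho_p),\qquad|x-f(p)|\le C_0R(\rho_p)^\sigma,$$
and
$$|Q(z)-T(z)|\le(2^r+1)L\max\{R(\rho_p),|z-z_0|\}^r\quad\text{for all }z.$$
By (A2), (3.4) and (3.6), the pair $(s(p),T_{\hat s(p)})$ is admissible at $p$.

Let $A\ge1$. Call $p$ *$A$-good* if the following holds for every admissible pair $(x,Q)$ at $p$. For each $p'$ with $\mu:=A|p'-p|/\rho_p\le1$, there is $\xi\in\mathbb R^n$ such that, with $R=R(2\rho_p)$,
$$\begin{gathered}|\xi-x|\le R\mu,\qquad|(\xi-f(p'))-(x-f(p))|\le R^\sigma\mu,\\ \operatorname{dist}(0,Q(p',\xi)+N(\xi))\le R^r\mu.\end{gathered}\tag{3.7}$$

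By (S1), the set $G_A$ of $A$-good points is tame. Its complexity bound does not depend on $A$, which enters only as a coefficient.

Let $g$ be the product of a nonzero polynomial vanishing on $\partial G_A$ and the polynomial given by Lemma 2.2(i) for $f$. We may take its degree bounded independently of $A$. Lemma 2.1 therefore gives $\theta$, $J$ and $\mathcal V$ before $A$ is chosen. Once $A$ is fixed, we let $v=v(p_0)$ and $\mathcal J(p_0)$ be given by that lemma for $g$.

*Step 2: existence of good points.* We claim that, for a sufficiently large constant $A$, every ball $B=B(p_0+\rho e,\theta\rho)$ with $|e|=1$ and $0<\rho\le\rho_0$ meets $G_A$. The argument is related to the use of definable choice to bound derivatives in Pawłucki (2008).

Suppose $B$ misses $G_A$. By (S2), there is a tame map $p\mapsto(x(p),Q_p)$ on $B$ that selects an admissible pair for which the required property fails. Again, its complexity bound is independent of $A$.

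Put $R_*=R(5\rho/4)$. For $p\in B$, we have $3\rho/4\le\rho_p\le5\rho/4$, and so
$$R(\rho_p)\le R_*\le R(2\rho_p).$$
Consider the map on $B$ whose components are
$$\frac{x(p)-x_0}{R_*},\qquad\frac{x(p)-f(p)}{R_*^\sigma},$$
and the coefficients of the polynomial $w\mapsto R_*^{-r}(Q_p-T)(z_0+R_*w)$. It is tame, and admissibility bounds it by a constant. By Lemma 2.2(ii), it is Lipschitz with constant $C/\rho$ on some ball $B(p,\rho/C)\subset B$. Here $C$ is independent of $A$.

For $p'$ in this ball, take $\xi=x(p')$. We have $0\in Q_{p'}(p',\xi)+N(\xi)$ and $|(p',\xi)-z_0|\le R_*$. Therefore
$$\operatorname{dist}(0,Q_p(p',\xi)+N(\xi))\le|(Q_p-Q_{p'})(p',\xi)|\le CR_*^r|p'-p|/\rho.$$
The other two left-hand sides in (3.7) are at most $CR_*|p'-p|/\rho$ and $CR_*^\sigma|p'-p|/\rho$, respectively.

If $A$ is large enough, the ball $B(p,\rho/C)$ contains every $p'$ with $\mu\le1$, and (3.7) holds for all of them. This contradicts the choice of $(x(p),Q_p)$. Fix such an $A$, and put $\theta_0=\min\{\theta/3,1/(4A)\}$.

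*Step 3: the error of the model.* Let $p,\rho,h$ be as in the statement. For one choice of sign,
$$B(p,h)\subset B:=B(p_0\pm\rho v,\theta\rho).$$
The ball $B$ contains no zero of $g$. Thus it misses $\partial G_A$, while it meets $G_A$ by Step 2. Hence $B\subset G_A$. Also, $f$ is continuous on $B$.

Put $\bar R=R(3\rho)$, and let $p''\in B(p,h)$. Apply the definition of a good point at $p''$, with the pair $(s(p''),T_{\hat s(p'')})$ and with $p'=p$. Here $\mu\le2Ah/\rho\le1$ and $|p-p''|\le\bar R\mu$. We obtain $\xi$ such that
$$|\xi-(f(p)+s(p'')-f(p''))|\le\bar R^\sigma\mu,\qquad|(p,\xi)-\hat s(p'')|\le2\bar R\mu.$$
By (A2) and the last inequality in (3.7),
$$\operatorname{res}(p,\xi)\le\bar R^r\mu+L(2\bar R\mu)^r\le C\bar R^rh/\rho.$$

Lemma 3.1 now applies to the connected set $f(p)+(s-f)(B(p,h))$, with $\eta=C\bar R^\sigma(h/\rho)^\alpha$. Moreover, $\bar R\le3\omega(p_0,3\rho)\le6\omega(p,4\rho)$. Hence
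$$\Delta:=\operatorname{diam}(s-f)(B(p,h))\le C\omega(p,4\rho)^\sigma(h/\rho)^\alpha.$$
For $h'\le h$, the numbers $E(p,h')$ and $E_k(f;p,h')$ differ by at most $\Delta$. Lemma 2.2(i) for $f$ gives
$$E(p,th)\le Ct^{k+1}(E(p,h)+\Delta)+\Delta,$$
which implies (3.5). ■

*Proof of Theorem 3.1.* Part (ii) is Lemma 2.4(ii) with $\tau=\sigma$, $\delta=\lambda(p)$ and $a=H\delta^\alpha$.

For (i), we first record a bound on slopes. Suppose $0<\delta\le1$, $B(p,\delta)\subset U$, and (3.2) holds for $h>h_0$. Then
$$\omega(p,h)\le C\delta^{\alpha-1}h\qquad(h>h_0,\ B(p,h)\subset U).\tag{3.8}$$
This follows from Lemma 2.4(i) for $h\le\delta$, and from (3.1) for $h>\delta$.

*Step 1: a covering.* Since $\sigma<k+1$, we can fix $K\ge2$ with $C_1K^{\sigma-k-1}\le1/2$. Put $K_1=\max\{K/\theta_0,20\}$. It suffices to treat $\delta\le\min\{1,\rho_0/K_1\}$.

If $p\in P$ and $\lambda(p)<\delta$, then (3.2) fails for some $h\le\delta$. Choose a radius $h_p$ for which it fails and which exceeds half the supremum of all such radii. Then (3.2) holds for $h\ge2h_p$.

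By Vitali's covering lemma, there are at most countably many such points $p_i$, with radii $h_i=h_{p_i}$, such that the balls $B(p_i,K_1h_i)$ are disjoint and
$$\operatorname{meas}\{p\in P:\lambda(p)<\delta\}\le C\sum_ih_i^l.\tag{3.9}$$
As $\mathcal V$ is finite, it is enough to bound the sum over an arbitrary finite set of indices with a common direction $v(p_i)=v$.

*Step 2: balls meeting one line.* Let $\ell$ be a line parallel to $v$. Let $I$ consist of those indices in our finite set for which $B(p_i,h_i)$ meets $\ell$. For distinct $i,j\in I$, the distance $\rho=|p_i-p_j|$ exceeds $K_1(h_i+h_j)$. Thus
$$\operatorname{dist}(p_i,p_j+\mathbb Rv)\le h_i+h_j\le\theta_0\rho,\qquad Kh_i\le\theta_0\rho.$$

Suppose $\rho\le\rho_0$ and $\operatorname{sc}(\rho)\notin\mathcal J(p_j)$. Apply (3.5) with $p_0=p_j$, $p=p_i$, $h=Kh_i$ and $t=1/K$. Since (3.2) fails at $h_i$ and holds at $Kh_i$, we get
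$$H\delta^{\alpha-\sigma}h_i^\sigma\le\tfrac12H\delta^{\alpha-\sigma}h_i^\sigma+C\omega(p_i,4\rho)^\sigma(h_i/\rho)^\alpha.$$
Put $r'=r/(r-1)=\sigma/(\sigma-\alpha)$. The last inequality gives
$$\frac{h_i}\delta\le C_2\,\rho\Big(\frac{\omega(p_i,4\rho)}\rho\Big)^{r'}.\tag{3.10}$$

We take $C_2\ge1/\rho_0$, so that (3.10) also holds for $\rho=\rho_0$. Let $w_i$ be the least $\rho\in[K_1h_i,\rho_0]$ for which (3.10) holds. It exists by continuity. By what we have shown,
$$0<|p_i-p_j|<w_i\quad\Longrightarrow\quad\operatorname{sc}(|p_i-p_j|)\in\mathcal J(p_j).$$
By Lemma 2.3, the balls $W_i=B(p_i,w_i/10)$, $i\in I$, have bounded overlap.

*Step 3: an integral inequality.* By (3.8) at $p_i$, we have $\omega(p_i,4w_i)\le C\delta^{\alpha-1}w_i$. If $p\in W_i$ and $\lambda(p)>0$, then (3.8) at $p$ also gives
$$\omega(p_i,4w_i)\le2\omega(p,5w_i)\le C\lambda(p)^{\alpha-1}w_i.$$
The segment $\ell\cap W_i$ has length at least $w_i/10$, because $h_i\le w_i/20$. So (3.10) with $\rho=w_i$ yields
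$$h_i\le C\delta\int_{\ell\cap W_i}\max\{\lambda,\delta\}^{-\gamma},\qquad\gamma:=(1-\alpha)r'=\frac{1-1/m}{1-1/r}.$$
Note that $0\le\gamma<1$, since $r>m$.

Sum over $i\in I$, using the bounded overlap. Then integrate over all lines parallel to $v$; for $l=1$ there is only one line. The lines meeting $B(p_i,h_i)$ have measure proportional to $h_i^{l-1}$. With (3.9), we obtain
$$\operatorname{meas}\{p\in P:\lambda(p)<\delta\}\le C\delta\int_{P'}\max\{\lambda,\delta\}^{-\gamma},\tag{3.11}$$
where $P'=P+B(0,\rho_0)$ is a compact subset of $U$.

*Step 4: iteration.* If $\gamma=0$, we are done. Otherwise, suppose that for some $b\ge0$ the bound $\operatorname{meas}\{\lambda<\delta\}\le C\delta^b$ holds on every compact subset of $U$, for all $\delta>0$. Summing over dyadic values of $\lambda$ gives, for $0<\delta\le1$ and $c>0$,
$$\int_{P'}\max\{\lambda,\delta\}^{-c}\le\begin{cases}C,&c<b,\\ C\log(2/\delta),&c=b,\\ C\delta^{b-c},&c>b.\end{cases}\tag{3.12}$$

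The assumed bound is trivial for $b=0$. If $b<\gamma$, then (3.11) improves $b$ to $b+1-\gamma$. If $b=\gamma$, we first decrease $b$ slightly. After finitely many steps we reach $b>\gamma$. The integral in (3.11) is then bounded, and (i) follows. ■

EXAMPLE 3.1 (the exponents are sharp) Let $U$ be the open unit ball and $V=[-2,2]$. Take $F(p,x)=-c(p)$, where $c\le2$ on $U$, and
$$N(x)=\{x^m\}\ \ (x>0),\qquad N(0)=(-\infty,0],\qquad N(x)=\emptyset\ \ (x<0).$$
This complementarity problem is $(m,1)$-separated with $\kappa=2$. Its solution is $s=\max\{c,0\}^{1/m}$.

(i) Let $c(p)=p_1$. For small $p_1>0$, homogeneity shows that $E(p,2p_1)$ is a fixed positive multiple of $p_1^\alpha$. By (3.3), $\lambda(p)\le Cp_1$. So the bound $C\delta$ cannot be improved. If $m>1$, then $|s^{(j)}(p)|$ is a positive multiple of $p_1^{1/m-j}$, so the exponents $1/m-j$ are exact too.

(ii) Let $l=1$. Construct a Cantor set $\Gamma\subset[0,1/2]$ by removing, at step $i\ge1$, a gap of length $2^{-i-1}i^{-2}$ from the middle of each remaining interval. Then $\operatorname{meas}\Gamma>0$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi(1/2)=1$. On each gap $(a,a+b)$, put $c(p)=b^r\chi((p-a)/b)$. Put $c=0$ elsewhere. Then $c\in\mathcal C^r$.

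Suppose that $s(p')=\Pi(p')+O(|p'-p|^\tau)$ at some $p\in\Gamma$, with $\Pi$ a polynomial. Since $s$ vanishes on the perfect set $\Gamma$, this forces $s(p')=O(|p'-p|^\tau)$. But $s$ takes the value $(2^{-i-1}i^{-2})^{r/m}$ within distance $2^{-i}$ of $p$. Hence $\tau\le r/m$. In particular, no Peano derivative of order greater than $r/m$ exists on $\Gamma$.

EXAMPLE 3.2 (the assumption $r>m$ is essential) This example follows the idea of Whitney (1935). Let $m>1$. By Assouad (1983), for some $n$ there is $s:[-1,1]\to\mathbb R^n$ with $|s(p)-s(p')|$ comparable to $|p-p'|^{1/m}$. Let $\Gamma$ be its image, and let $V$ be a ball containing $\Gamma$.

Whitney's extension theorem extends $s^{-1}$ to a function $\psi\in\mathcal C^m$ whose Taylor polynomials at points of $\Gamma$ are constant. The regularized distance gives $\chi\in\mathcal C^m$ comparable to $\operatorname{dist}(\cdot,\Gamma)^m$. For both constructions see Stein (1970, Chapter VI). Put $F(p,x)=(\psi(x)-p,\chi(x))$ and $N\equiv\{0\}$.

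If $|F(p,x)|\le\eta$, then $|x-s(p')|\le C\eta^{1/m}$ for some $p'$. Hence $|\psi(x)-p'|\le C\eta$, so $|p-p'|\le C\eta$ and $|x-s(p)|\le C\eta^{1/m}$. Thus the equation is $(m,1)$-separated and $F\in\mathcal C^m$. Yet its branch $s$ is nowhere differentiable.

## 4. Applications

In this section, constants may also depend on $j$ and $q$.

### 4.1. Higher-order derivatives of solution maps

Suppose $s^{(j)}(p)$ exists, and let $\Pi$ be the expansion of $s$ at $p$ of degree $j-1$. Then
$$D^j(s-\Pi)(p,0)(u)=\{s^{(j)}(p)u^j/j!\}.$$
This is a proto Studniarski derivative in the terminology of Anh and Khanh (2014). The next theorem shows how often it exists and how large it can be. We write $\Delta_u^{k+1}$ for the finite difference of order $k+1$ with step $u$.

THEOREM 4.1 *Assume* (A1)–(A3)*. Let $s$ be a branch, $P\subset U$ be compact, and $1\le j<r/m$.*

(i) *The derivative $s^{(j)}$ exists almost everywhere. If $jm>1$, then*
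$$\operatorname{meas}\{p\in P:|s^{(j)}(p)|>t\}\le Ct^{-m/(jm-1)}\qquad(t>0).$$

(ii) *The set where $s^{(j)}$ does not exist has Hausdorff dimension at most*
$$l-1+\frac{jm-1}{r-1}.$$
*If $F$ is $C^\infty$, then $s$ has Peano derivatives of all orders outside a set of dimension at most $l-1$.*

(iii) *Let $1\le q<\infty$ and $\tau=\min\{r/m,\,1/m+1/q\}$. If $q\ne m/(r-1)$, then for small $|u|$,*
$$\|\Delta_u^{k+1}s\|_{L^q(P)}\le C|u|^\tau,$$
*so $s$ lies locally in the Besov space $B^\tau_{q,\infty}$. For every $1\le q<\infty$, one has $s\in W^{t,q}_{\rm loc}(U)$ for $0<t<\tau$.*

*Proof.* Part (i) is immediate from Theorem 3.1.

(ii) Let $j<t<\sigma$ and $b=(\sigma-t)/(\sigma-\alpha)$. For small $h$, put $X_h=\{p\in P:E(p,h)>h^t\}$. If $p\in X_h$ and $p'\in B(p,h)$, then $E(p',2h)>h^t$. By (3.3), $\lambda(p')\le Ch^b$.

Theorem 3.1 shows that the $h$-neighbourhood of $X_h$ has measure at most $Ch^b$. Hence $X_h$ is covered by at most $Ch^{b-l}$ balls of radius $2h$. The points lying in infinitely many of the sets $X_{2^{-i}}$ therefore form a set of dimension at most $l-b$.

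At every other point of $P$, we have $E(p,h)=O(h^t)$, and $s^{(j)}(p)$ exists by Lemma 2.4(ii). Let $t\downarrow j$ and exhaust $U$ by compact sets. For $C^\infty$ data, let $r\to\infty$ and take the union over $j$.

(iii) With $h=|u|$, inequality (3.3) gives
$$|\Delta_u^{k+1}s(p)|\le2^{k+1}E(p,(k+1)h)\le Ch^\sigma\max\{\lambda(p),h\}^{\alpha-\sigma}.$$
Apply (3.12) with $b=1$ and $c=(\sigma-\alpha)q$. This gives the estimate, with an additional logarithmic factor when $q=m/(r-1)$. Since $\tau<k+1$, the remaining assertions follow from the description of Besov spaces by differences and the embedding $B^{t'}_{q,\infty}\subset W^{t,q}$ for $t<t'$. ■

### 4.2. Stability of sensitivities

Consider two equations (1.1), with maps $F,\tilde F$ and branches $s,\tilde s$. If they have the same $N$ and $d=1$, then (1.2) gives
$$\sup_U|s-\tilde s|^m\le\kappa\sup_{U\times V}|F-\tilde F|.$$
The next theorem turns such a uniform estimate into an estimate for derivatives. It holds for every $d$.

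THEOREM 4.2 *Let $s$ and $\tilde s$ be branches of two equations satisfying* (A1)–(A3) *with the same constants and the same $U$. Suppose $|s-\tilde s|\le\varepsilon^{1/m}$ on $U$, where $0<\varepsilon\le1$. Let $1\le j<r/m$, and let $q>0$ satisfy*
$$(j-1/m)q<1,\qquad j(1-1/r)q\ne1.$$
*Then, for every compact $P\subset U$,*
$$\|s^{(j)}-\tilde s^{(j)}\|_{L^q(P)}\le C\varepsilon^\beta,\qquad\beta=\min\Big\{\frac1m-\frac jr,\ \frac1m-j+\frac1q\Big\}>0.$$

*Proof.* Put $u=s-\tilde s$, and let $\lambda_*$ be the minimum of the two regularity scales. It satisfies the bound of Theorem 3.1(i).

Where $0<\lambda_*\le\varepsilon$, we have $|u^{(j)}|\le C\lambda_*^{\alpha-j}$. Since $(j-\alpha)q<1$, this set contributes at most $C\varepsilon^{1+(\alpha-j)q}$ to $\int_P|u^{(j)}|^q$.

Where $\lambda_*(p)>\varepsilon$, put $\delta=\varepsilon^{1/r}\lambda_*(p)^{1-1/r}\le\lambda_*(p)$. For $h\le\delta$,
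$$E_k(u;p,h)\le2H\lambda_*(p)^{\alpha-\sigma}h^\sigma=2H\varepsilon^\alpha(h/\delta)^\sigma.\tag{4.1}$$
Since $|u|\le\varepsilon^\alpha$, Lemma 2.4(ii) gives
$$|u^{(j)}(p)|\le C\varepsilon^\alpha\delta^{-j}=C\varepsilon^{\alpha-j/r}\lambda_*(p)^{-j(1-1/r)}.\tag{4.2}$$
Apply (3.12) to $\lambda_*$, with $b=1$ and $c=j(1-1/r)q$. The contribution of this set is at most $C\varepsilon^{(\alpha-j/r)q}$ if $c<1$, and at most $C\varepsilon^{1+(\alpha-j)q}$ if $c>1$. ■

EXAMPLE 4.1 (the rates are sharp for $m>1$) Use the problem of Example 3.1, with $P=B(0,1/2)$ and small $\varepsilon$.

For $c=p_1$ and $\tilde c=p_1-\varepsilon$, the strip $0<p_1<\varepsilon$ alone gives a lower bound of order $\varepsilon^{1/m-j+1/q}$.

For $c=0$ and $\tilde c=\varepsilon(2+\sin(\varepsilon^{-1/r}p_1))/3$, the constant $L$ stays bounded, and $\|\tilde s^{(j)}\|_{L^q(P)}$ is of order $\varepsilon^{1/m-j/r}$.

So $\beta$ cannot be increased. The same functions show that $\tau$ cannot be increased in the estimate of Theorem 4.1(iii). For the oscillating function, take $u=\varepsilon^{1/r}e_1$.

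For polynomial equations, the roots need not be matched in advance. On an interval, the roots of a monic polynomial with continuous coefficients can be listed, with multiplicity, by continuous functions (Kato, 1976, Theorem II.5.2).

COROLLARY 4.1 (roots of polynomials) *Let $l=1$, let $m\ge2$ be an integer, and let $r>m$ be rational. Consider two monic complex polynomials of degree $m$ whose coefficients have $\mathcal C^r(\mathbb R)$-norm at most $L$ and differ uniformly by at most $\varepsilon\in(0,1]$. Let $(s_i)$ and $(\tilde s_i)$ be continuous lists of their roots on $U$. Then Theorems 3.1 and 4.1 apply to each root. Moreover, for $j,q,\beta,P$ as in Theorem 4.2,*
$$\Big\|\min_\pi\max_i\big(|s_i-\tilde s_{\pi(i)}|+|s_i^{(j)}-\tilde s_{\pi(i)}^{(j)}|\big)\Big\|_{L^q(P)}\le C\varepsilon^\beta,$$
*where the minimum is taken pointwise over permutations $\pi$.*

*Proof.* All roots lie in a disc depending only on $m$ and $L$. The first assertion follows from Example 1.1(ii).

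For fixed $p$, join the two polynomials by a segment and follow the roots continuously. Along these paths, the first polynomial has modulus at most $C\varepsilon$. By Lemma 3.1, some permutation $\pi$ satisfies
$$\max_i|s_i(p)-\tilde s_{\pi(i)}(p)|\le C\varepsilon^\alpha.\tag{4.3}$$

Let $\lambda_*$ be the minimum of all $2m$ regularity scales. Where $0<\lambda_*\le\varepsilon$, use this permutation and argue as in Theorem 4.2.

Where $\lambda_*(p)>\varepsilon$, define $\delta$ as in that proof. One permutation $\pi$ satisfies (4.3) on a subset of $B(p,\delta)$ of relative measure at least $1/m!$. Each $u=s_i-\tilde s_{\pi(i)}$ satisfies (4.1), so its best polynomial approximation on $B(p,\delta)$ is bounded by $C\varepsilon^\alpha$ on that subset. By Remez's inequality, such a bound holds on the whole interval, with a larger constant. Hence $|u|\le C\varepsilon^\alpha$ on $B(p,\delta)$, and (4.2) follows. Integrate as before, noting that $\beta<\alpha$. ■

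### 4.3. A condition on Studniarski's derivative at one point

For equations of corank at most one, the uniform assumption (A3) can be checked at the reference point alone.

THEOREM 4.3 *Let $m\ge1$ be an integer and $r>m$ be rational. Let $F$ be of class $\mathcal C^r$ near $(\bar p,\bar x)$, with $F(\bar p,\bar x)=0$. Suppose that $\dim\ker\nabla_xF(\bar p,\bar x)\le1$ and*
$$0\notin D^m[F(\bar p,\cdot)](\bar x,0)(u)\quad\text{for all }u\ne0.\tag{4.4}$$
*Then the equation $F(p,x)=0$ is $(m,m)$-separated on a product of balls $U\times V$ centred at $(\bar p,\bar x)$. Consequently, Theorems 3.1 and 4.1 apply to every continuous solution with values in $V$ that is defined on an open ball contained in $U$.*

*Proof.* Condition (4.4) implies $|F(\bar p,x)|\ge c|x-\bar x|^m$ near $\bar x$, for some $c>0$. Otherwise, there would be $x_i\to\bar x$ with $F(\bar p,x_i)/|x_i-\bar x|^m\to0$, and a limit of the unit vectors $(x_i-\bar x)/|x_i-\bar x|$ would violate (4.4).

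Let $y$ consist of $n-1$ components of $F$ whose $x$-gradients at $(\bar p,\bar x)$ are independent. Complete them by a linear function $t$ of $x-\bar x$, so that $(p,y,t)$ are local $C^m$ coordinates. Write $x=X(p,y,t)$, and put $\phi(p,t)=F(p,X(p,0,t))$.

We have $\phi(\bar p,0)=0$ and $|\phi(\bar p,t)|\ge c'|t|^m$ with $c'>0$. So there are a component $\phi_*$ and an order $1\le j\le m$ such that $|\partial_t^j\phi_*|$ is bounded away from zero on a product neighbourhood of $(\bar p,0)$.

Take $U$ and $V$ small. Let $p\in U$ and $x_0,\dots,x_m\in V$, with coordinates $(y_i,t_i)$, and put $\eta=\max_i|F(p,x_i)|\le1$. Then $|y_i|\le\eta$, and hence $|\phi_*(p,t_i)|\le C\eta$.

Let $\Delta$ be the least of the distances $|t_i-t_{i'}|$ with $0\le i<i'\le j$. If $\Delta>0$, the divided difference of $\phi_*(p,\cdot)$ at $t_0,\dots,t_j$ has modulus at most $C\eta/\Delta^j$. By the mean value theorem for divided differences, it is also bounded away from zero. So $\Delta\le C\eta^{1/j}$ in all cases. Therefore
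$$\min_{i\ne i'}|x_i-x_{i'}|\le C(\eta+\eta^{1/j})\le C\eta^{1/m}.\qquad■$$

EXAMPLE 4.2 (the corank assumption cannot be dropped) For $p\in\mathbb R$ and $x\in\mathbb C$, let
$$F(p,x)=\big(|x|^2-p^2,\ e^{-1/p^2}(x-pe^{\mathrm i/p^3})\big),$$
where the second component is zero at $p=0$. This map is $C^\infty$, has corank two at the origin, and satisfies (4.4) with $m=2$. For its branch $s(p)=pe^{\mathrm i/p^3}$, the derivative $|s'(p)|$ is of order $|p|^{-3}$ near zero. The estimate of Theorem 4.1(i) therefore fails.

## References

ANH, N.L.H. and KHANH, P.Q. (2014) Calculus and applications of Studniarski's derivatives to sensitivity and implicit function theorems. *Control Cybern.*, **43** (1).

ASSOUAD, P. (1983) Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, **111**, 429–448.

BOCHNAK, J., COSTE, M. and ROY, M.-F. (1998) *Real Algebraic Geometry*. Springer.

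CAMPANATO, S. (1964) Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa*, **18**, 137–160.

CHEEGER, J. and NABER, A. (2013) Quantitative stratification and the regularity of harmonic maps and minimal currents. *Comm. Pure Appl. Math.*, **66**, 965–990.

FRANKOWSKA, H. and QUINCAMPOIX, M. (2012) Hölder metric regularity of set-valued maps. *Math. Program.*, **132**, 333–354.

GFRERER, H. and KLATTE, D. (2016) Lipschitz and Hölder stability of optimization problems and generalized equations. *Math. Program.*, **158**, 35–75.

GHISI, M. and GOBBINO, M. (2013) Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, **12**, 1001–1021.

HARDT, R.M. (1980) Semi-algebraic local-triviality in semi-algebraic mappings. *Amer. J. Math.*, **102**, 291–302.

KATO, T. (1976) *Perturbation Theory for Linear Operators*. 2nd ed., Springer.

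KRUGER, A.Y., LÓPEZ, M.A., YANG, X. and ZHU, J. (2022) Isolated calmness and sharp minima via Hölder graphical derivatives. *Set-Valued Var. Anal.*, **30**, 1423–1441.

KURDYKA, K. and PAWŁUCKI, W. (1997) Subanalytic version of Whitney's extension theorem. *Studia Math.*, **124**, 269–280.

MOSTOWSKI, T. (1985) Lipschitz equisingularity. *Dissertationes Math.*, **243**.

NABER, A. and VALTORTA, D. (2017) Rectifiable-Reifenberg and the regularity of stationary and minimizing harmonic maps. *Ann. of Math.*, **185**, 131–227.

PARUSIŃSKI, A. and RAINER, A. (2018) Optimal Sobolev regularity of roots of polynomials. *Ann. Sci. Éc. Norm. Supér.*, **51**, 1343–1387.

PARUSIŃSKI, A. and RAINER, A. (2024) On the continuity of the solution map for polynomials. arXiv:2410.01326.

PARUSIŃSKI, A. and RAINER, A. (2026) Natural reparameterization and continuity of the solution map for polynomials. arXiv:2609.39389.

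PAWŁUCKI, W. (2008) Lipschitz cell decomposition in o-minimal structures I. *Illinois J. Math.*, **52**, 1045–1063.

ROBINSON, S.M. (1980) Strongly regular generalized equations. *Math. Oper. Res.*, **5**, 43–62.

ROUBAL, T. (2026) Anisotropic higher-order semiregularity of degenerate generalized equations. arXiv:2607.29114.

STEIN, E.M. (1970) *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

STUDNIARSKI, M. (1986) Necessary and sufficient conditions for isolated local minima of nonsmooth functions. *SIAM J. Control Optim.*, **24**, 1044–1049.

VAN DEN DRIES, L. (1998) *Tame Topology and O-minimal Structures*. Cambridge University Press.

WANG, Y. and HU, S. (2026) Upper Hölderian with explicit exponent of solution mapping with applications to ball constrained least squares problems. arXiv:2608.22436.

WHITNEY, H. (1935) A function not constant on a connected set of critical points. *Duke Math. J.*, **1**, 514–517.

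YOMDIN, Y. (1983) The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, **264**, 495–515.
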